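# Almost Sure Convergence of Nonlinear Stochastic Approximation Under Superlinear Noise Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the noise in Stochastic Approximation may grow with the iterate before almost sure convergence is lost. Existing guarantees for contractive operators and martingale difference noise with $p>1$ moments assume linear growth in the distance $r$ to the solution. We allow growth $r\,h(\log r)$ for any nondecreasing $h$, in any separable Hilbert space, and give a necessary and sufficient condition on the step sizes for convergence over the whole noise class. For step sizes of order $n^{-\xi}$ with $\xi\in(1/p,1]$, the critical growth is $r(\log r)^{\beta}$. Here $\beta=\xi$, except that $\beta=\xi/(2-2\xi)$ when $\xi\le1/2$ and the dimension is at least two. At the critical growth we find the exact constant and settle the case of equality. The proofs compare the logarithm of the error with a deterministic scalar recursion.

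## 1 Introduction

A standard way to find a fixed point $x^\star$ of an operator $T$ from noisy evaluations is the Stochastic Approximation (SA) recursion [13]

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(T(x_n)+\varepsilon_{n+1}\big).\tag{1}$$

Here $T$ is a Borel map on a real separable Hilbert space $\mathcal H$ of dimension $d\in\{1,2,\dots,\infty\}$. Throughout, the step sizes are deterministic and positive, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The step sizes have to compensate for two features of the noise: its tails and its growth with the iterate. The first trade-off is now understood. For contractive $T$ and linearly growing noise with $p$ moments, Nguyen, Nguyen, Nguyen and Maguluri [8] proved almost sure convergence for $\alpha_n=\alpha(n+K)^{-\xi}$ with $\max\{1/2,1/p\}<\xi\le1$. They conjectured that $1/p<\xi\le 1$ suffices in Hilbert spaces, and proved this in $\mathbb R^d$ in [9]. This paper concerns the second trade-off, under the following noise assumptions.

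**Assumption 1 (MDS).** *The initial point is $\mathcal F_0$-measurable, $\varepsilon_n$ is $\mathcal F_n$-measurable, and $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$.*

A *profile* is a nondecreasing function $h:\mathbb R\to(0,\infty)$ that is constant on $(-\infty,0]$.

**Assumption 2 (Growth with profile $h$).** *For some $p\in(1,\infty)$ and all $n$, with $r_n=\max\{1,\|x_n-x^\star\|\}$,*
$$\mathbb E\big[\|\varepsilon_{n+1}\|^p\,\big|\,\mathcal F_n\big]^{1/p}\le r_n\,h(\log r_n).$$

Bounded profiles give the noise class of [8, 9]. No unconditional moments are required, since conditional expectations can be taken on the events $\{\|x_n\|\le R\}$. For the operator we use the drift condition of [9], with Lipschitz continuity relaxed to linear growth.

**Assumption 3 (Drift).** *There are a differentiable $\Phi:\mathcal H\to\mathbb R$ and $c_1,c_2,\eta,L>0$ such that for all $x,z$,*
$$c_1\|x\|^2\le\Phi(x)\le c_2\|x\|^2,\qquad \Phi(x+z)\le\Phi(x)+\langle\nabla\Phi(x),z\rangle+\tfrac L2\|z\|^2,$$
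$$\langle\nabla\Phi(x-x^\star),T(x)-x\rangle\le-\eta\,\Phi(x-x^\star),\qquad\|T(x)-x\|\le L\|x-x^\star\|.$$

Contractions of $\mathcal H$ satisfy this with $\Phi=\|\cdot\|^2$. It also covers contractions in any norm on $\mathbb R^d$, Hurwitz linear systems, and gradient steps on smooth strongly convex functions [2, 9].

If $h$ is unbounded, then at every fixed time the noise can dominate the drift far enough from $x^\star$. The step sizes must decay quickly enough to catch up with the iterate.

**Question:** For which step sizes and profiles do Assumptions 1–3 imply $x_n\to x^\star$ almost surely?

**Contributions:** We give a necessary and sufficient condition for every $p>1$, dimension, profile and step size sequence (Theorems 2.1 and 2.2). For bounded $h$, our result contains the main theorems of [8, 9] and the conjecture of [8]. For polynomial step sizes we make the condition explicit (Theorem 2.3) and compute the exact constant at the critical growth (Theorem 2.4). We also show that suitable deterministic step sizes handle any prescribed growth, however fast (Corollary 2.1).

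The main tool is a moving barrier. We replace the state-dependent coefficient in the drift inequality by its value along a deterministic trajectory, and show that the iterate is unlikely to overtake that trajectory. Conversely, from a trajectory that escapes to infinity we build a noise under which the iterate follows it.

**Related works:** The closest result is [9, Theorem 2.1]. It gives convergence in $\mathbb R^d$ under linear noise growth, for nonincreasing step sizes with $\sum\alpha_n^p<\infty$. The need for $p$-summability is shown, for polynomial step sizes, in [8, 9]. Necessary and sufficient conditions stated in terms of the realized noise sequence appear in [6, 15]. Such conditions do not by themselves decide stability when the noise depends on the iterate.

For stochastic gradient descent with general noise, [10, 11] show that the iterates either converge to stationarity or diverge. Our Lemma 2.6 is an alternative of this kind, and our main task is to decide when divergence occurs. Fast growth can also be handled by modifying the algorithm, through truncations [1] or state-dependent step sizes [4]. We leave (1) unchanged.

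Our counterexamples draw on two known mechanisms: rare events can trigger runaway growth in Euler schemes with superlinear coefficients [3], and rotational noise can destabilize multidimensional systems [5, 7]. To our knowledge, the criterion, exponents and constants below are new.

## 2 Almost Sure Convergence Analysis

### 2.1 Main Results

Set
$$q=p\quad\text{if }d=1,\qquad q=\min\{p,2\}\quad\text{if }d\ge2.$$
Given functions $F_n:\mathbb R\to\mathbb R$, an *escape path* is a deterministic sequence $\ell_n\to\infty$ such that $\ell_{n+1}-\ell_n\le F_n(\ell_n)$ for all large $n$. We say that the step sizes *confine* $h$ if, for all $B,c>0$, there is no escape path for

$$F_n(\ell)=\frac1q\log\Big(1+\big(B\alpha_nh(\ell)\big)^q\Big)-c\,\alpha_n.\tag{2}$$

Confinement is unaffected by multiplying $h$ by a positive constant. Bounded profiles are always confined, because then $F_n<0$ for large $n$.

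**Theorem 2.1.** *Let Assumptions 1–3 hold. If $\sum_n\alpha_n^p<\infty$ and the step sizes confine $h$, then $x_n\to x^\star$ almost surely.*

Both conditions are necessary, already for linear contractions.

**Theorem 2.2.** *Suppose that $\sum_n\alpha_n^p=\infty$ or that the step sizes do not confine $h$. Then there are $\rho\in[0,1)$ and $b>0$ with the following property. For $T(x)=\rho x$ and every deterministic $x_0$, some noise satisfying Assumptions 1 and 2 with profile $bh$ has $\mathbb P(x_n\to0)<1$. If confinement fails, one can arrange $\mathbb P(\|x_n\|\to\infty)>0$.*

In the next two theorems, $\alpha_n=\alpha(n+K)^{-\xi}$ with $\alpha,K>0$ and $\xi\in(1/p,1]$. Define
$$\beta=\xi\quad\text{if }q\xi>1,\qquad\beta=\frac{\xi}{2-2\xi}\quad\text{if }q\xi\le1.$$
The second case occurs exactly when $d\ge2$ and $\xi\le1/2$, and then $q=2<p$.

**Theorem 2.3 (Critical growth).** *If $q\xi\ne1$, the step sizes confine $h$ if and only if*
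$$\liminf_{\ell\to\infty}\ h(\ell)/\ell^{\beta}=0.$$
*If $q\xi=1$, they confine $h$ if and only if*
$$\limsup_{\ell\to\infty}\ \frac1{\log\ell}\int_0^\ell\frac{dy}{h(y)^2}=\infty.$$

In every case, noise of size $o(r(\log r)^\beta)$ is admissible, while a large multiple of $r(\log r)^\beta$ is not. For contractions we identify the exact multiple. Write $\mathbb K=\mathbb R$ if $d=1$ and $\mathbb K=\mathbb C$ otherwise, and let $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

**Theorem 2.4 (Critical constant).** *Fix $\rho\in[0,1)$ and $a,b>0$, and let $h(\ell)=a+b\,\ell_+^\beta$. Almost sure convergence holds for every $\rho$-contraction of $\mathcal H$, every $x_0$, and every noise satisfying Assumptions 1 and 2, if and only if the applicable condition below holds.*

*(i) If $q\xi>1$, the condition is $\alpha b<\kappa$, where*
$$\kappa=\inf\left\{\frac{\|Z\|_p}{(\mathbb E\log|1+Z|)^\xi}:\ Z\in L^p(\mathbb K),\ \mathbb EZ=0,\ \mathbb E\log|1+Z|>0\right\}\in(0,\infty).$$
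*When $p\ge2$ and $d\ge2$, this is $\kappa=\min_{s>0}s\big(\tfrac12\log(1+s^2)\big)^{-\xi}$.*

*(ii) If $q\xi=1$, the condition is $\alpha b\le1$.*

*(iii) If $q\xi<1$, then with $\omega=\xi/(1-\xi)$ the condition is*
$$(\alpha b)^2<2\left(\frac{(1-\rho)\alpha}{1-\omega}\right)^{1-\omega}\left(\frac{1-\xi}{\omega}\right)^{\omega}.$$

For example, take $\alpha_n=\alpha/(n+K)$, $p\ge2$ and $d\ge2$. Then noise of size $r(a+b\log r)$ is always tolerated exactly when $\alpha b<\kappa\approx2.485$.

Polynomial step sizes cannot handle growth $r^{1+\delta}$ for any $\delta>0$. Other deterministic step sizes can.

**Corollary 2.1 (Arbitrary growth).** *For every $p>1$ and every profile $h$, there is a nonincreasing step size sequence for which Assumptions 1–3 imply $x_n\to x^\star$ almost surely. It does not depend on $T$, $x_0$ or the law of the noise. No single sequence works for all profiles.*

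**Remark 2.1.** *The scalar case does not predict the threshold in higher dimensions. For $p=4$ and $\xi=1/3$, the critical growth is $r(\log r)^{1/3}$ on the line and $r(\log r)^{1/4}$ in the plane. In the plane, even small noise orthogonal to $x_n-x^\star$ increases the error. On the line, centered noise increases the expected error only through jumps that cross $x^\star$.*

### 2.2 Proof of Main Theorem 2.1

Translate so that $x^\star=0$. The letter $C$ denotes deterministic constants that do not depend on $n$ and may change from line to line. We first show that the iterates either converge or tend to infinity, and then exclude the second possibility.

**A Reflected Recursion.** On bounded sets, the noise is controlled by the following lemma, proved in Appendix A.

**Lemma 2.5.** *Let $\sum_n\alpha_n^p<\infty$ and $\mu>0$. Let $(\zeta_n)$ be real martingale differences with $\mathbb E[|\zeta_{n+1}|^p|\mathcal F_n]\le C$. If $Q_0=0$ and $Q_{n+1}=(Q_n+\alpha_n(\zeta_{n+1}-\mu))_+$, then $Q_n\to0$ almost surely.*

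**Lyapunov Function.** Rescale $\Phi$, adjusting the constants, so that $c_1=1$. Put $U=\sqrt\Phi$, so that $\|x\|\le U(x)\le C\|x\|$. For $x\ne0$, put $G(x)=\nabla\Phi(x)/(2U(x))$. We claim that

$$|U(x+z)-U(x)|\le C\|z\|,\tag{3}$$
$$U(x+z)\le U(x)+\langle G(x),z\rangle+C\,U(x)^{1-q}\|z\|^q\qquad(x\neq0).\tag{4}$$

Taking $z=-\nabla\Phi(x)/L$ in the smoothness inequality gives $\|\nabla\Phi(x)\|\le\sqrt{2L}\,U(x)$. Hence $G$ is bounded and $\Phi(x+z)\le(U(x)+\sqrt{L/2}\,\|z\|)^2$. Exchanging $x$ and $x+z$ completes the proof of (3).

By concavity of the square root, the remainder $U(x+z)-U(x)-\langle G(x),z\rangle$ is at most $L\|z\|^2/(4U(x))$. By (3), it is also at most $C\|z\|$. Since $\min\{t,t^2\}\le t^q$ for $1\le q\le2$, this proves (4) when $d\ge2$.

When $d=1$, the drift inequality shows that $\Phi'(x)\ne0$ for $x\ne0$. By Darboux's theorem, $\Phi'(x)$ has the sign of $x$. The gradient bound then gives $x(T(x)-x)\le-\eta x^2/\sqrt{2L}$, so we may take $\Phi(x)=x^2$. For $U(x)=|x|$, the remainder is at most $2|z|\mathbf 1_{\{|z|>|x|\}}\le2|x|^{1-p}|z|^p$. This is (4).

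**One-step Drift.** Write $U_n=U(x_n)$ and $\sigma_n=r_nh(\log r_n)$. By (3),

$$\mathbb E\big[|U_{n+1}-U_n|^p\,\big|\,\mathcal F_n\big]^{1/p}\le C\alpha_n(U_n+\sigma_n).\tag{5}$$

Next apply (4) with $z=\alpha_n(T(x_n)-x_n+\varepsilon_{n+1})$. The linear term has conditional mean at most $-\eta\alpha_nU_n/2$. Since $q\le p$, we also have $\mathbb E[\|z\|^q|\mathcal F_n]\le C\alpha_n^q(U_n^q+\sigma_n^q)$. Put $\gamma=\eta/4$. As $\alpha_n^q=o(\alpha_n)$, beyond a deterministic index we obtain

$$\mathbb E[U_{n+1}|\mathcal F_n]\le(1-\gamma\alpha_n)U_n+C\alpha_n^qU_n^{1-q}\sigma_n^q\qquad\text{on }\{U_n>0\}.\tag{6}$$

**Convergence or Escape.** This step uses no restriction on the profile.

**Lemma 2.6.** *Let Assumptions 1–3 hold and $\sum_n\alpha_n^p<\infty$. Almost surely, either $x_n\to0$ or $\|x_n\|\to\infty$.*

*Proof.* Fix $R>3$ and $\delta\in(0,1)$, and set $\mu=\gamma\delta/4$. On $\{U_n\le R\}$ we have $\sigma_n\le Rh(\log R)$. By (5), the martingale differences
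$$\zeta_{n+1}=\alpha_n^{-1}\big(U_{n+1}-\mathbb E[U_{n+1}|\mathcal F_n]\big)\mathbf 1_{\{U_n\le R\}}$$
satisfy the hypothesis of Lemma 2.5. Let $Q_n$ be the corresponding reflected process.

Let $n$ exceed a sufficiently large deterministic index. On $\{\delta\le U_n\le R\}$, (6) gives $\mathbb E[U_{n+1}|\mathcal F_n]\le U_n-2\mu\alpha_n$. On $\{U_n<\delta\}$, (5) gives $\mathbb E[U_{n+1}|\mathcal F_n]\le\delta+C\alpha_n\le2\delta-2\mu\alpha_n$. Thus, on $\{U_n\le R\}$,
$$U_{n+1}\le\max\{U_n,2\delta\}+\alpha_n(\zeta_{n+1}-2\mu).$$
Put $D_n=(U_n-2\delta-Q_n)_+$. We have $\max\{U_n,2\delta\}\le2\delta+Q_n+D_n$ and $Q_{n+1}\ge Q_n+\alpha_n(\zeta_{n+1}-\mu)$. Therefore

$$D_{n+1}\le(D_n-\mu\alpha_n)_+\qquad\text{on }\{U_n\le R\}.\tag{7}$$

Consider a sample path with $Q_n\to0$ and $\liminf U_n<R-3$. Choose a large $N$ such that $U_N\le R-3$ and $Q_n\le1$ for all $n\ge N$. Induction using (7) gives $D_n\le R-3$ and $U_n\le R$ for all $n\ge N$. Since $\sum\alpha_n=\infty$, (7) forces $D_n=0$ eventually, so $\limsup U_n\le2\delta$. Now let $\delta\downarrow0$ and $R\uparrow\infty$ along sequences. ∎

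**Moving Barrier.** The next lemma turns the absence of escape paths into a probabilistic statement.

**Lemma 2.7.** *Let $(Y_n)$ be a finite, nonnegative adapted process, let $\theta>0$, and let each $F_n:\mathbb R\to\mathbb R$ be deterministic and nondecreasing. Suppose that for all $n\ge M$,*
$$\mathbb E[Y_{n+1}^\theta|\mathcal F_n]\le Y_n^\theta\,e^{\theta F_n(\log Y_n)}\qquad\text{on }\{Y_n\ge1\}.$$
*If $(F_n)$ has no escape path, then $\mathbb P(Y_n\to\infty)=0$.*

*Proof.* Fix $N\ge M$ and $A>R\ge1$. Define $\ell_N=\log A$ and $\ell_{n+1}=\ell_n+F_n(\ell_n)$. By hypothesis, $\liminf\ell_n<\infty$. Let $\tau$ be the first $n\ge N$ with $Y_n<1$ or $Y_n>e^{\ell_n}$. For $N\le n<\tau$, monotonicity gives $F_n(\log Y_n)\le\ell_{n+1}-\ell_n$. Hence
$$S_n=\mathbf 1_{\{Y_N\le R\}}\big(Y_{n\wedge\tau}\,e^{-\ell_{n\wedge\tau}}\big)^\theta,\qquad n\ge N,$$
is a nonnegative supermartingale with $S_N\le(R/A)^\theta$.

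On the event
$$E_{N,R}=\Big\{Y_N\le R,\ \inf_{n\ge N}Y_n\ge1,\ Y_n\to\infty\Big\},$$
the process must overtake $e^{\ell_n}$, so $\tau<\infty$ and $S_\tau>1$. Ville's maximal inequality gives $\mathbb P(E_{N,R})\le(R/A)^\theta$. The event does not depend on $A$, so it has probability zero. Finally, $\{Y_n\to\infty\}$ is a countable union of such events. ∎

**Convergence of the Iterates.** On $\{U_n\ge1\}$ we have $\sigma_n\le U_nh(\log U_n)$. Put $s=\alpha_nh(\log U_n)$. Use (6) if $s\le1$ and (5) if $s>1$. For large $n$, so that $\gamma\alpha_n\le1/2$, this gives
$$\frac{\mathbb E[U_{n+1}|\mathcal F_n]}{U_n}\le1-\gamma\alpha_n+C\min\{s,s^q\}\le e^{-\gamma\alpha_n}\big(1+2C\min\{s,s^q\}\big).$$
With $B=1+2C$, we have $(1+2C\min\{s,s^q\})^q\le1+(Bs)^q$. For $s\ge1$ this is immediate, and for $s\le1$ it follows from convexity of $y\mapsto(1+2Cy)^q$ on $[0,1]$.

Lemma 2.7 therefore applies with $Y_n=U_n$, $\theta=1$, and the functions (2) with $c=\gamma$. Confinement gives $\mathbb P(U_n\to\infty)=0$, and Lemma 2.6 completes the proof. ∎

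# Appendix

## A Proof of Lemma 2.5

We use the following case of the Robbins–Siegmund theorem.

**Theorem A.1 ([14]).** *Let $V_n,A_n$ be nonnegative, integrable and adapted, and let $e_n\ge0$ be deterministic and summable. If $\mathbb E[V_{n+1}|\mathcal F_n]\le V_n-A_n+e_n$, then almost surely $V_n$ converges and $\sum A_n<\infty$.*

The idea of applying it to the $p$-th power of an excess above a level comes from [9]. For $Q\ge0$ and $y\in\mathbb R$,
$$|Q+y|^p\le Q^p+pQ^{p-1}y+C|y|^p+C\,\mathbf 1_{\{p>2\}}Q^{p-2}y^2.$$
This follows from Hölder continuity of the derivative of $|\cdot|^p$ when $p\le2$, and from Taylor's formula when $p>2$. Thus, for some $C_1$,
$$\mathbb E[Q_{n+1}^p|\mathcal F_n]\le Q_n^p-p\mu\alpha_nQ_n^{p-1}+C_1\alpha_n^p+C_1\mathbf 1_{\{p>2\}}\alpha_n^2Q_n^{p-2}.$$
The last term is at most $\mu\alpha_nQ_n^{p-1}$ if $Q_n\ge C_1\alpha_n/\mu$, and at most $C\alpha_n^p$ otherwise. Theorem A.1 shows that $Q_n$ converges and that $\sum\alpha_nQ_n^{p-1}<\infty$. Since $\sum\alpha_n=\infty$, the limit is zero. ∎

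## B Tightness (Theorem 2.2)

**Failure of $p$-summability.** We use the construction of [8]. Take $T=0$ and a unit vector $v$. Whenever $\alpha_n\le1$, independently let $\varepsilon_{n+1}=\pm h(0)v/\alpha_n$ with probability $\alpha_n^p/2$ each. In all other cases let the noise be zero. Assumptions 1 and 2 hold. If $\sum\alpha_n^p=\infty$, the Borel–Cantelli lemma gives $\|x_{n+1}-(1-\alpha_n)x_n\|=h(0)$ infinitely often. Hence $x_n\not\to0$ almost surely.

**Following an Escape Path.** The remaining counterexamples all use one construction.

**Lemma B.1.** *Let $c\in(0,1]$, $T(x)=(1-c)x$, $N\ge1$, and $0\le\ell_n\to\infty$ for $n\ge N$. Let $(Z_n)_{n\ge N}$ be independent, centered and $\mathbb K$-valued, with $\|Z_n\|_p\le\alpha_nh(\ell_n)$. Suppose that, with positive probability,*
$$\inf_{n\ge N}\ e^{-\ell_n}\prod_{k=N}^{n-1}|1-c\alpha_k+Z_k|>0.\tag{8}$$
*Then for every deterministic $x_0$, some noise satisfying Assumptions 1 and 2 with profile $h$ has $\mathbb P(\|x_n\|\to\infty)>0$.*

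*Proof.* Identify a subspace containing $x_0$ isometrically with $\mathbb K$. Choose $A$ so that the infimum in (8) is at least $1/A$ with positive probability.

Let the noise vanish before time $N$. Independently of $(Z_n)$, let $\varepsilon_N=\pm J$ with probability $\pi/2$ each, and zero otherwise. Choose $J$ so large that $\varepsilon_N\ne0$ implies $|x_N|\ge A$. Then choose $\pi\in(0,1]$ with $\pi J^p\le h(0)^p$. For $n\ge N$, set
$$\varepsilon_{n+1}=\alpha_n^{-1}Z_nx_n\mathbf 1_{\{|x_n|\ge e^{\ell_n}\}},\qquad\mathcal F_n=\sigma(\varepsilon_N,Z_N,\dots,Z_{n-1}).$$
Assumption 1 holds by independence, and Assumption 2 holds by monotonicity of $h$.

With positive probability, $\varepsilon_N\ne0$ and the infimum in (8) is at least $1/A$. On this event, induction gives
$$|x_n|=|x_N|\prod_{k=N}^{n-1}|1-c\alpha_k+Z_k|\ge e^{\ell_n}\qquad(n\ge N).\qquad∎$$

**Failure of Confinement.** For every $s>0$ there is a centered $\mathbb K$-valued variable $W$ with

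$$\|W\|_p\le12s,\qquad\mathbb E\,|1+W|^{-1}\le(1+s^q)^{-1/q}.\tag{9}$$

There are three cases. Here and below, $\pm$ denotes a fair random sign.

- If $q<p$, then $q=2$ and $\mathbb K=\mathbb C$. Take $W=\pm is$.
- If $q=p$ and $s>1/4$, take $W=\pm12s$. Then $|1+W|\ge1+s\ge(1+s^p)^{1/p}$.
- If $q=p$ and $s\le1/4$, put $\pi=2s^p\le1/2$. Let $W=-3$ with probability $\pi$, and $W=3\pi/(1-\pi)$ otherwise. Then $\mathbb E|W|^p\le2\cdot3^p\pi\le(12s)^p$, and $\mathbb E|1+W|^{-1}\le1-s^p\le(1+s^p)^{-1/p}$.

Let $(\ell_n)$ be an escape path for (2). Decreasing $c$ preserves this property, so assume $c\le1$. Choose $N\ge1$ beyond which the escape inequality holds, $\ell_n\ge0$ and $\alpha_n\le1$. Let $W_n$ be independent and satisfy (9) with $s=B\alpha_nh(\ell_n)$. Put $Z_n=(1-c\alpha_n/2)W_n$. Since $1-c\alpha_n/2\ge e^{-c\alpha_n}$,
$$\mathbb E\,|1-c\alpha_n/2+Z_n|^{-1}\le e^{-F_n(\ell_n)}\le e^{\ell_n-\ell_{n+1}}.$$
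Hence $e^{\ell_n}\prod_{k=N}^{n-1}|1-c\alpha_k/2+Z_k|^{-1}$ is a nonnegative supermartingale, and so is almost surely bounded. Lemma B.1 applies with $c/2$ in place of $c$ and with profile $12Bh$. ∎

## C The Critical Growth (Theorem 2.3)

In this section $F_n$ is given by (2).

**The Case $q\xi\ne1$.** Let $(\ell_n)$ be an escape path whose inequality holds from $N\ge1$ on. For $y>\ell_N$, sum its increments up to the first passage above $y$. Monotonicity of $F_n$ gives
$$y-\ell_N\le\sum_{n\ge1}F_n(y)_+.$$
Write $H=h(y)$. If $q\xi>1$, the sum is at most
$$\int_0^\infty\log\big(1+(B\alpha Ht^{-\xi})^q\big)\,dt=CH^{1/\xi}.$$
If $q\xi<1$, then $F_n(y)\le\frac12B^2\alpha_n^2H^2-c\alpha_n$, which is positive only for $n\le CH^{2/\xi}$. The sum is then at most
$$CH^2\int_0^{CH^{2/\xi}}t^{-2\xi}\,dt\le CH^{(2-2\xi)/\xi}.$$
In both cases $y-\ell_N\le Ch(y)^{1/\beta}$ with $C$ independent of $y$. Thus $\liminf h(y)/y^\beta>0$.

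Conversely, suppose $h(y)\ge\delta y^\beta$ for large $y$, with $\delta>0$. Take $c=1$ and $B$ large. If $q\xi>1$, then $\ell_n=n$ is an escape path, because
$$\liminf F_n(n)\ge q^{-1}\log\big(1+(B\alpha\delta)^q\big)>1.$$
If $q\xi<1$, then $\ell_n=n^{1-\xi}$ is an escape path, because its increments are at most $n^{-\xi}$ and
$$\liminf n^\xi F_n(\ell_n)\ge\tfrac12(B\alpha\delta)^2-\alpha>1.$$

**The Case $q\xi=1$.** Here $q=2$ and $\xi=1/2$. Let $I(y)=\int_0^yh^{-2}$. We show that confinement fails exactly when $I(y)=O(\log y)$.

Since $h^{-2}$ is nonincreasing, an escape path satisfies
$$I(\ell_{n+1})-I(\ell_n)\le\frac{\ell_{n+1}-\ell_n}{h(\ell_n)^2}\le\frac{B^2\alpha^2}{2n}$$
for large $n$. Hence $I(\ell_{n+1})\le C\log(2+n)$. If $n+1$ is the first passage above a large level $y$, then $F_n(y)>0$, which forces $n\le Ch(y)^4$. So there is $y_0\ge1$ such that
$$I(y)\le C\log(2+h(y))\qquad(y\ge y_0).$$
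Given $y\ge y_0$, let $y'$ be the supremum of $\{y_0\}\cup\{u\in[y_0,y]:h(u)\le u\}$. By continuity of $I$, we have $I(y')\le I(y_0)+C\log(2+y)$. Also $I(y)-I(y')\le\int_1^\infty u^{-2}du=1$. Therefore $I(y)=O(\log y)$.

Conversely, suppose $I(y)\le A\log y$ for $y\ge2$. Define an increasing sequence $1\le\ell_n\to\infty$ by
$$\log\ell_n+\frac{I(\ell_n-1)}{3A}=\log n.$$
For large $n$ we have $n^{3/4}\le\ell_n\le n$. Put $\Delta_n=\ell_{n+1}-\ell_n$. From $n$ to $n+1$, each term on the left increases by at most $\log(1+1/n)$. The first term gives $\Delta_n\le\ell_n/n\le1$. Then $\ell_{n+1}-1\le\ell_n$, so the second gives $\Delta_n\le3Ah(\ell_n)^2/n$.

Moreover, $\ell_nh(\ell_n)^{-2}\le I(\ell_n)\le A\log n$, so $h(\ell_n)^2\ge\sqrt n$ eventually. Combining these bounds, for large $n$,
$$\Delta_n+\alpha_n\le C\min\{1,\alpha_n^2h(\ell_n)^2\}\le\tfrac12\log\big(1+B^2\alpha_n^2h(\ell_n)^2\big).$$
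The last step holds by concavity once $\frac12\log(1+B^2)\ge C$. Thus $(\ell_n)$ is an escape path with $c=1$. ∎

## D The Critical Constant (Theorem 2.4)

Put $c=1-\rho$ and $x^\star=0$, and abbreviate $t=n+K$. For $\alpha_n<1/2$, the noiseless update $y_n=(1-\alpha_n)x_n+\alpha_nT(x_n)$ satisfies

$$(1-2\alpha_n)\|x_n\|\le\|y_n\|\le(1-c\alpha_n)\|x_n\|.\tag{10}$$

### D.1 Parts (ii) and (iii)

When $p\ge2$ and $d\ge2$, there is a criterion that loses no constants. It holds for general step sizes and profiles.

**Proposition D.1.** *Let $p\ge2$, $d\ge2$ and $\sum\alpha_n^p<\infty$. Almost sure convergence holds for every $\rho$-contraction, every $x_0$, and every noise satisfying Assumptions 1 and 2 with profile $h$, if and only if there is no escape path for*
$$F_n(\ell)=\tfrac12\log\big((1-c\alpha_n)^2+\alpha_n^2h(\ell)^2\big).\tag{11}$$

*Proof.* We have $\mathbb E[\|x_{n+1}\|^2|\mathcal F_n]=\|y_n\|^2+\alpha_n^2\mathbb E[\|\varepsilon_{n+1}\|^2|\mathcal F_n]$. By (10), Lemma 2.7 applies to $Y_n=\|x_n\|$ with $\theta=2$ and the functions (11). Together with Lemma 2.6, this proves sufficiency.

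Given an escape path, take independent $Z_n=\pm i\alpha_nh(\ell_n)$. Then $|1-c\alpha_n+Z_n|=e^{F_n(\ell_n)}\ge e^{\ell_{n+1}-\ell_n}$ for large $n$, so Lemma B.1 applies. ∎

Now let $q\xi\le1$. Set $\omega=2\beta=\xi/(1-\xi)\in(0,1]$ and
$$\Gamma(u)=\tfrac12\alpha^2b^2u^\omega-(1-\xi)u-c\alpha,\qquad u\ge0.$$
The conditions in (ii) and (iii) are both equivalent to $\sup\Gamma<0$. For $\omega=1$, this is because $\Gamma(u)=\frac12(\alpha^2b^2-1)u-c\alpha$. For $\omega<1$, the supremum is attained, and the weighted AM–GM inequality gives
$$\min_{u>0}\frac{(1-\xi)u+c\alpha}{u^\omega}=\Big(\frac{c\alpha}{1-\omega}\Big)^{1-\omega}\Big(\frac{1-\xi}\omega\Big)^\omega.$$

**Convergence.** Suppose $\sup\Gamma=-\delta<0$ and that (11) has an escape path. Write $\ell_n=t^{1-\xi}u_n$, so that $u_n>0$ eventually. Using $\log(1+y)\le y$ and $h(\ell_n)=a+bt^{\xi/2}u_n^{\omega/2}$, we get
$$F_n(\ell_n)\le t^{-\xi}\big[\Gamma(u_n)+(1-\xi)u_n+Ct^{-\xi/2}(1+u_n)\big].$$
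Also $(t+1)^{1-\xi}-t^{1-\xi}\ge(1-\xi)t^{-\xi}-Ct^{-1-\xi}$. Therefore
$$(t+1)^{1-\xi}(u_{n+1}-u_n)\le t^{-\xi}\big[-\delta+Ct^{-\xi/2}(1+u_n)\big],$$
and hence
$$u_{n+1}-u_n\le-\frac\delta{t+1}+Ct^{-1-\xi/2}(1+u_n).$$
The coefficient $t^{-1-\xi/2}$ is summable, so $(u_n)$ is bounded. Summing the inequality then gives $u_n\to-\infty$, a contradiction.

**Divergence.** Suppose $\sup\Gamma\ge0$. Either $\Gamma$ is positive at some $u_*>0$, or it has maximum zero at some $u_*>0$. In both cases $\Gamma(u_*+v)\ge-Cv^2$ for small $v$. Put $u_n=u_*+t^{-\xi/2}$ and $\ell_n=t^{1-\xi}u_n$. Concavity of $t^{1-\xi}$ and $t^{1-3\xi/2}$ gives
$$\ell_{n+1}-\ell_n\le t^{-\xi}\big[(1-\xi)u_n-\tfrac\xi2t^{-\xi/2}\big].$$
Since $\log(1+y)\ge y-y^2$ for small $|y|$,
$$F_n(\ell_n)\ge t^{-\xi}\big[\Gamma(u_n)+(1-\xi)u_n-Ct^{-\xi}\big]\ge t^{-\xi}\big[(1-\xi)u_n-Ct^{-\xi}\big].$$
Thus $(\ell_n)$ is an escape path. Proposition D.1 now gives (ii) and (iii).

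### D.2 Part (i)

**The Variational Problem.** For centered $Z\in L^p(\mathbb K)$, define
$$m_\theta(Z)=\theta^{-1}\log\mathbb E|1+Z|^\theta\quad(0<\theta\le1),\qquad m_0(Z)=\mathbb E\log|1+Z|.$$
Power means decrease to the geometric mean, so $m_\theta(Z)\downarrow m_0(Z)$ as $\theta\downarrow0$. Inequality (4) for $U=|\cdot|$ on $\mathbb K$ and the triangle inequality give

$$m_\theta(Z)\le m_1(Z)\le\min\{Cs^q,\log(1+s)\},\qquad s=\|Z\|_p.\tag{12}$$

Since $q>1/\xi$, the right side divided by $s^{1/\xi}$ is bounded, and tends to zero as $s\to0$ or $s\to\infty$. Hence
$$\lambda_\theta=\sup_{Z\neq0}\ m_\theta(Z)\big/\|Z\|_p^{1/\xi}$$
is finite, where the supremum is over centered $Z$. Taking $Z=\pm3$ shows that $\lambda_0>0$. By definition, $\kappa=\lambda_0^{-\xi}$.

We claim that $\lambda_\theta\downarrow\lambda_0$ and that $\lambda_0$ is attained. Let $\lambda=\lim_{\theta\downarrow0}\lambda_\theta\ge\lambda_0$. Choose $\theta_k\downarrow0$ and $Z_k$ with $m_{\theta_k}(Z_k)/\|Z_k\|_p^{1/\xi}\to\lambda$. By (12), along a subsequence $\|Z_k\|_p\to s\in(0,\infty)$ and $Z_k$ converges in law to some $Z$.

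Fatou's lemma gives $\|Z\|_p\le s$. Since $p>1$, uniform integrability gives $\mathbb EZ=0$ and
$$m_\theta(Z)=\lim_km_\theta(Z_k)\ge\lambda s^{1/\xi}\qquad(0<\theta\le1).$$
Letting $\theta\downarrow0$ yields $m_0(Z)\ge\lambda s^{1/\xi}>0$. Thus $Z\ne0$, $\lambda=\lambda_0$, and $Z$ attains the supremum.

If $p\ge2$ and $d\ge2$, Jensen's inequality gives $m_0(Z)\le\frac12\log(1+\|Z\|_p^2)$, with equality for $Z=\pm is$. This proves the explicit formula for $\kappa$.

**Convergence.** Suppose $\alpha b<\kappa$. Choose $\theta\in(0,1]$ and $\nu$ such that $\lambda_\theta(\alpha b)^{1/\xi}<\nu<1$.

For large $n$, on $\{\|x_n\|\ge1\}$, we can write $\|x_{n+1}\|=\|y_n\|\,|1+Z|$. The real part of $Z$ is the component of $\alpha_n\varepsilon_{n+1}/\|y_n\|$ along $y_n$. Its imaginary part is the length of the orthogonal component times an independent fair sign, and vanishes if $d=1$. Conditionally on $\mathcal F_n$, the variable $Z$ is centered. By (10), its conditional $L^p$ norm is at most $s_n(\log\|x_n\|)$, where
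$$s_n(\ell)=\frac{\alpha_nh(\ell)}{1-2\alpha_n}.$$
So Lemma 2.7 applies to $Y_n=\|x_n\|$ with $F_n(\ell)=\min\{\lambda_\theta s_n(\ell)^{1/\xi},\,Cs_n(\ell)^q\}$.

Suppose these functions had an escape path. Along it, $s_n(\ell_n)^{1/\xi}=(1+o(1))(\alpha b)^{1/\xi}\ell_n/n$. The first term in the minimum gives $\ell_{n+1}\le(1+\nu/n)\ell_n$ eventually, so $\ell_n=O(n^\nu)$. The second then gives
$$\ell_{n+1}-\ell_n\le C(\ell_n/n)^{q\xi}\le Cn^{-1-(1-\nu)(q\xi-1)}\,\ell_n.$$
The coefficient is summable, so $(\ell_n)$ is bounded, a contradiction. Lemmas 2.6 and 2.7 give convergence.

**Divergence.** Suppose $\alpha b\ge\kappa$. Let $Z$ attain $\lambda_0$ and put $m=m_0(Z)>0$, so that $\|Z\|_p=\kappa m^\xi$.

Richter's theorem [12] states that the integrals of finitely many integrable functions under a probability measure are reproduced by a finitely supported probability measure on the same space. Apply it on $\mathbb K\setminus\{-1\}$ to $z$, $|z|^p$ and $\log|1+z|$. We may then assume that $Z$ takes finitely many values, none equal to $-1$.

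The function $\phi(v)=m_0((1+v)^\xi Z)$ is smooth near zero. By the definition of $\lambda_0$, we have $\phi(v)\le m(1+v)$, with equality at $v=0$. Hence $\phi'(0)=m$, and $\phi(v)\ge m(1+v)-Cv^2$ for small $v$.

Let $W_n$ be independent copies of $Z$, and set
$$v_n=t^{-\xi/3},\qquad\ell_n=mt(1+v_n),\qquad Z_n=(1-c\alpha_n)(1+v_n)^\xi W_n.$$
For $n\ge N$ with $N$ large,
$$\|Z_n\|_p\le\kappa m^\xi(1+v_n)^\xi\le\alpha_nb\,\ell_n^\xi\le\alpha_nh(\ell_n).$$
The variables $X_n=\log|1-c\alpha_n+Z_n|-(\ell_{n+1}-\ell_n)$, $n\ge N$, are independent and uniformly bounded. By concavity, $\ell_{n+1}-\ell_n\le m(1+(1-\xi/3)v_n)$. After increasing $N$,
$$\mathbb EX_n\ge\tfrac{m\xi}3v_n-Cv_n^2-C\alpha_n\ge\tfrac{m\xi}6v_n.$$
The partial sums of the means therefore grow at least like $n^{2/3}$. The centered partial sums are $o(n^{2/3})$ almost surely by Kolmogorov's strong law, since $\sum n^{-4/3}\operatorname{Var}X_n<\infty$. Hence $\sum_{k=N}^nX_k\to\infty$ almost surely. This implies (8), and Lemma B.1 completes the proof. ∎

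## E Arbitrary Growth (Corollary 2.1)

We construct step sizes that are constant on blocks. Start with $N_1=0$ and $\bar\alpha_0=1$. Given $N_k$, let $\Lambda_k$ be the result of applying the increasing map $\ell\mapsto\ell+\log(1+kh(\ell))$ exactly $N_k$ times, starting from $k$. Choose $\bar\alpha_k>0$ with
$$\bar\alpha_k\le\min\{\bar\alpha_{k-1},2^{-k}\},\qquad\bar\alpha_k^{\,q-1}\big(kh(\Lambda_k)\big)^q\le1/k.$$
Set $N_{k+1}=N_k+\lceil1/\bar\alpha_k\rceil$, and let $\alpha_n=\bar\alpha_k$ for $N_k\le n<N_{k+1}$. Then $\sum\alpha_n=\infty$ and $\sum\alpha_n^p\le2\sum_k\bar\alpha_k^{\,p-1}<\infty$.

Suppose that $\ell_{n+1}-\ell_n\le F_n(\ell_n)$ for $n\ge N$, with $F_n$ as in (2). Take $k\ge\max\{B,1/c,\ell_N\}$ with $N_k\ge N$. Since $F_n(\ell)\le\log(1+kh(\ell))$, we have $\ell_{N_k}\le\Lambda_k$. For $n\ge N_k$ and $\ell\le\Lambda_k$,
$$F_n(\ell)\le\alpha_n\Big(\bar\alpha_k^{\,q-1}\big(kh(\Lambda_k)\big)^q-1/k\Big)\le0.$$
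Thus $\ell_n\le\Lambda_k$ for all $n\ge N_k$. The step sizes confine $h$, and Theorem 2.1 applies.

For the last assertion, fix any step size sequence and let $h(\ell)=\max\{1/\alpha_n:0\le n\le\ell_+\}$. With $B=e^2$ and $c=1$, we have $F_n(n)\ge2-\alpha_n$. So $\ell_n=n$ is an escape path, and Theorem 2.2 gives a divergent example. ∎
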